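# Exact Maximum Likelihood on Phylogenetic Trees with Ambiguous DNA Data: Undecidability and Tarski's Problem

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For two state characters and for the Jukes–Cantor model, maximum likelihood (ML) on a given tree is a problem in real algebra and can be solved exactly. Chor, Khetan and Snir (2003) did so explicitly for two states and four taxa under a molecular clock (MC). We ask whether exact solution remains possible for the richer DNA models, whose rates are estimated together with the edge lengths. Our alignments may contain gaps and the standard ambiguity codes, and the proofs use them.

We consider three questions. Does the ML value of a given tree exceed a given rational number? Is one given tree strictly better than another? Does the model fit strictly better than Jukes–Cantor? For the unrestricted rate matrix, and already for a three-rate non-reversible submodel, we prove that all three are *undecidable*. This holds on one fixed pair of trees that differ by a nearest neighbor interchange. For Kimura's two-parameter model, and for HKY, TN93 and GTR with estimated base frequencies, we take the trees as part of the input. We prove that each question is then decidable *if and only if* the theory of the real exponential field is decidable, which is an open problem of Tarski. Both results hold with or without MC.

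**Keywords:** maximum likelihood, phylogenetic trees, molecular clock, analytic solutions, Hilbert's tenth problem, real exponential field

## 1. INTRODUCTION

Numerical likelihood programs return good parameters for a tree, but they do not certify that nothing better exists. The analytic approach seeks exact answers. Yang [25] solved the two state model on three taxa under MC. Chor, Khetan and Snir [6] solved four taxa, obtaining rational formulas for the fork and an equation of degree 9 for the comb. They proposed dropping the clock and passing to four states. Jukes–Cantor triplets were treated later [5, 2], and general algebraic algorithms were given in [15].

In all these cases the likelihood is a polynomial in suitable coordinates. Tarski's decision procedure [21] therefore compares ML values exactly, on trees of any size. The known obstacles concern running time. Finding the best topology is NP-hard [7, 20], and on a fixed topology the two state problem has no fully polynomial approximation scheme unless RP = NP [11].

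Most DNA analyses use models with several rates to estimate. Dinh and Matsen [8] showed that Kimura's model [16] already allows complicated likelihood curves along a single edge. When the rates are unknown, the likelihood also involves variable exponents, so the algebraic methods no longer apply.

We show that this is an obstacle to every exact method. For the unrestricted model [24] there is a fixed tree on which no algorithm can compare the ML value with a rational number. That tree therefore has no analytic solution in any form that can be computed from the data and then compared with rationals, as the solutions of [6] can. For the usual reversible models containing Kimura's, an exact algorithm for all trees exists precisely when the first order theory of $\mathbb R_{\exp}=(\mathbb R,+,\cdot,<,\exp)$ is decidable. That theory is known to be decidable only conditionally, for example under Schanuel's conjecture [17, 4]. Both results concern alignments with ambiguity codes.

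We know of no earlier results of either kind in phylogenetics. The closest ones elsewhere are the transcendence of ML estimates for Gaussian mixtures [3] and the equivalence between sigmoid network training and Tarski's problem [12].

Several ideas below are borrowed. Using the zeros of a sine to reach Hilbert's tenth problem goes back to Richardson [19]. Hieronymi [14] showed that a discrete multiplicative group and an irrational power together define the integers. Rescaling arithmetic into a small interval is standard in work on the existential theory of the reals [1]. Our task is to make a likelihood function perform these operations exactly. The main tool is the independence property behind the closed form for the fork in [6]: a disagreement between two sister taxa says nothing about the rest of an MC tree.

Section 2 fixes the models and derives some identities. Section 3 states a reduction from systems of power inequalities to ML, and Section 4 proves it. Sections 5 and 6 apply it to non-reversible and reversible models. Section 7 lists open questions. One technical claim is proved in the appendix.

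## 2. DEFINITIONS, NOTATIONS, AND FOURIER IDENTITIES

### 2.1 Definitions and Notations

We identify A, C, G, T with $0,1,2,3$ modulo 4. A *column* assigns to each taxon a nonempty set of nucleotides. These sets are the fifteen IUPAC codes, and the full set represents a gap. As usual [10], a column stands for the event that each taxon's state lies in its set. An *alignment* is a finite list of columns.

A *model* $\mathcal M$ is a set of irreducible $4\times4$ rate matrices, closed under positive scaling. A *point* on a rooted binary tree $T$ consists of a matrix $Q\in\mathcal M$ and edge lengths $0\le q_e<\infty$. The root state has the stationary distribution of $Q$, and edge $e$ has transition matrix $e^{q_eQ}$. The likelihood $L$ is the product of the column probabilities, and $\mathrm{ML}(T,\mathcal M)$ is its supremum over all points. Under MC, all leaves must be equally far from the root. Each theorem below holds both with and without this restriction.

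A rate matrix is *cyclic* if it sends each state $z$ to $z+2$, $z+1$ and $z-1$ at rates $\alpha$, $\beta_+$ and $\beta_-$. The cyclic matrices with positive rates form the model CYC, called 3.3b in [23]. Kimura's model K80 is the case $\beta_+=\beta_-$, and the Jukes–Cantor model JC is the case of three equal rates.

DEFINITION 1. *For a fixed model $\mathcal M$, the three* exact questions *about an alignment are:*

- Threshold: *is $\mathrm{ML}(T,\mathcal M)>\Lambda$, for a given rational $\Lambda$?*
- Tree choice: *is $\mathrm{ML}(T,\mathcal M)>\mathrm{ML}(T',\mathcal M)$?*
- Model choice: *is $\mathrm{ML}(T,\mathcal M)>\mathrm{ML}(T,\mathrm{JC})$?*

### 2.2 Simplifying Identities

We use the Fourier calculus for group based models [9, 13]. Put $\sigma(z)=(-1)^z$ and $\chi(z)=\mathrm i^z$, and define signs $\tau,\tau'$ by $\tau+\mathrm i\tau'=(1+\mathrm i)\chi$. Thus $\sigma$, $\tau$ and $\tau'$ are positive on $\{\mathrm{A,G}\}$, $\{\mathrm{A,T}\}$ and $\{\mathrm{A,C}\}$ respectively. A subscript denotes evaluation at a leaf.

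A cyclic matrix is *normalized* if $\beta_++\beta_-=1/2$. In that case

$$Q\sigma=-\sigma,\qquad Q\chi=(-\lambda+\mathrm i\omega)\chi,$$

where $\lambda=2\alpha+1/2\ge 1/2$ and $\omega=\beta_+-\beta_-\in[-1/2,1/2]$. K80 has $\omega=0$, and JC has in addition $\lambda=1$.

In this subsection $Q$ is normalized and cyclic. The signs $\sigma$ then follow the symmetric two state model. Write $d(i,j)=\Pr(\sigma_i\ne\sigma_j)$. For leaves at distance $r$, this equals $(1-e^{-r})/2$.

CLAIM 1. *Let leaves $i,j$ be equally far from their last common ancestor $v$. The event $\{\sigma_i=+,\sigma_j=-\}$ has probability $d(i,j)/2$. It is independent of the states at all vertices that are not proper descendants of $v$.*

PROOF. Let $h$ be the common distance. Given the state $z$ at $v$, the event has probability $(1+e^{-h}\sigma(z))(1-e^{-h}\sigma(z))/4$, which does not depend on $z$. □

CLAIM 2. *Let $\{a,a'\}$ and $\{b,b'\}$ lie in disjoint clades, with all four leaves at distance $h$ from a common ancestor $u$. For $W=\{\sigma_a=\sigma_{a'}=+,\ \sigma_b=\sigma_{b'}=-\}$,*

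$$\Pr(W\mid \text{state } z\text{ at }u)=\Pr(W)+\tfrac14\sigma(z)e^{-h}\big(d(a,a')-d(b,b')\big).$$

PROOF. Expand $16\cdot\mathbf 1_W$ as a polynomial in the four signs. The conditional means of its even terms do not depend on $z$. Its odd part is

$$(\sigma_a+\sigma_{a'})(1+\sigma_b\sigma_{b'})-(1+\sigma_a\sigma_{a'})(\sigma_b+\sigma_{b'}).$$

By Claim 1, this has conditional mean $4\sigma(z)e^{-h}(d(a,a')-d(b,b'))$. □

CLAIM 3. *Let leaves $c,\ell$ be at distances $r,r'$ from their last common ancestor $v$, and put $x=e^{-r-r'}$. Then*

$$E[\tau_c\tau'_\ell]=x^\lambda\sin\big(\omega(r'-r)\big).\tag{1}$$

*If $b$ and $c$ are both at distance $h$ from their last common ancestor, which is a proper descendant of $v$, then*

$$E[\sigma_b\tau_c\tau'_\ell]=e^{-h}x^\lambda\cos\big(\omega(2h+r'-r)\big).\tag{2}$$

*If instead $b$ lies outside the clade of $v$, at distance $h$ from $v$, then*

$$E[\sigma_b\tau_c\tau'_\ell]=e^{-h}x^\lambda\cos(\omega\log x).\tag{3}$$

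*Single signs, and the products $\sigma_b\tau_c$ and $\sigma_b\tau'_\ell$, have mean zero.*

PROOF. A product of characters at the leaves has mean zero unless the characters multiply to 1. When they do, each edge contributes the eigenvalue of its transition matrix on the product of the characters below it. Now use $\tau_c\tau'_\ell=\operatorname{Re}(\chi_c\chi_\ell)+\operatorname{Im}(\bar\chi_c\chi_\ell)$. Only the second term contributes to (1), and only the first to (2) and (3). In (2), the path from $c$ to $v$ carries $\chi$ for length $h$ and then $\sigma\chi=\bar\chi$ for length $r-h$. □

## 3. MAXIMUM LIKELIHOOD AND POWER SYSTEMS

### 3.1 The Reduction

DEFINITION 2. *A* power system *$\Phi$ is a finite list of strict inequalities $F_i(t_1,\dots,t_m,s_1,\dots,s_m)>0$, where the $F_i$ are integer polynomials. The list must include $t_j<s_j<1$ for every $j$. A* real solution *consists of numbers $\mu$ and $t_j>0$ that satisfy the list with $s_j=t_j^\mu$. It is a* discrete solution *if every $t_j$ is an integer power of $10^4$.*

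Every solution has $t_j<1$ and $0<\mu<1$.

THEOREM 1. *From a power system $\Phi$ one can compute an alignment, a rational $\Lambda$, and trees $T,T'$ one nearest neighbor interchange apart, such that for every model $\mathcal M\supseteq\mathrm{K80}$,*

$$\mathrm{ML}(T',\mathcal M)=\mathrm{ML}(T,\mathrm{JC})=\Lambda\le\mathrm{ML}(T,\mathcal M).$$

*The last inequality is strict if and only if $\Phi$ has a real solution.*

*The same statement holds with CYC in place of K80 and discrete solutions in place of real ones. In both versions, the trees depend only on $m$, the number of inequalities, and a bound on their degrees.*

Throughout the proof, $O(\delta)$ denotes a quantity of absolute value at most $C\delta$, for $0\le\delta\le\delta_0$. The positive constants $C$ and $\delta_0$ are computable from $\Phi$, because every estimate comes from an explicit Lipschitz bound. No compactness argument is used.

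### 3.2 Prescribing Probabilities

A *chain* is a sequence of columns $E_0\supset E_1\supset\dots\supset E_k$, with rational *targets* $p_1,\dots,p_k\in(0,1)$. Here $E_0$ is the sure event, and each step restricts the set of one taxon. A point *satisfies* the chain if $\Pr(E_j\mid E_{j-1})=p_j$ for all $j$. We write a chain by listing its restrictions and targets. For example,

$$[\sigma_i=+:\tfrac12;\ \ \sigma_j=-:p]$$

prescribes $d(i,j)=p$ when $Q$ is cyclic.

CLAIM 4. *Given finitely many chains, one can compute an alignment $\mathcal A_0$ and a rational $\Lambda_0>0$ with the following properties. The alignment contains the last column of each chain. At every point its likelihood has the form $L_0=\Lambda_0e^{-\delta^2}$, with $0\le\delta\le\infty$. All chains are satisfied if and only if $\delta=0$, and in general*

$$|\Pr(E_j)-p_1\cdots p_j|\le\delta.$$

PROOF. For one chain, the events $E_{j-1}\setminus E_j$ together with $E_k$ are columns that partition the sample space. The targets define a rational distribution on these cells. Include the cells with multiplicities proportional to this distribution, and do the same for every chain. Let $\Lambda_0$ be the likelihood computed from the target probabilities. Then $\log(\Lambda_0/L_0)$ is a sum of Kullback–Leibler divergences with positive integer coefficients. Pinsker's inequality gives the bound. □

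### 3.3 Circuits

A *circuit* is a finite system of equations of the forms

$$XY=Z,\qquad 2X+Y=3,\qquad X=\text{a rational constant in }[0.99,1.01].$$

CLAIM 5. *Let $G_1,\dots,G_k$ be polynomials in $r$ variables, of degree at most a given bound, with rational coefficients in $[-1,1]$. One can compute a rational $\epsilon>0$ and a circuit with inputs $1+\xi_1,\dots,1+\xi_r$ and output $1+\eta$, such that:*

*(a) If $\xi\in[0,1/100]^r$ and all $G_i(\xi)\ge0$, the inputs extend to a solution with every variable in $[0.9,1.1]$ and $\eta=\epsilon\prod_iG_i(\xi)$.*

*(b) If all variables lie in $[0,6]$ and the equations hold up to $O(\delta)$, then $G_i(\xi)\ge-O(\delta)$ for all $i$, and $\eta=\epsilon\prod_iG_i(\xi)+O(\delta)$.*

*The coefficients of the $G_i$ affect only the constants of the circuit.*

PROOF. Write $\dot X=X-1$. We first express arithmetic on these deviations, using new auxiliary variables each time. The constant 1 supplies the deviation 0.

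- The equations $X'Z=X$, $Y'Z=Y$ and $2X'+Y'=3$ express $2\dot X+\dot Y=3\dot Z$.
- Four such relations, namely $2\dot U=3\dot V$, $\dot X=3\dot V$, $2\dot U+\dot Y=3\dot V'$ and $\dot Z=3\dot V'$, express $\dot X+\dot Y=\dot Z$.
- The relations $XY=U$ and $\dot U=\dot X+\dot Y+\dot Z$ express $\dot X\dot Y=\dot Z$.

If $|\dot X|,|\dot Y|,|\dot Z|\le1/100$, all the auxiliary variables lie in $[0.9,1.1]$.

Next, break the equations $G_i(\xi)=\zeta_i^2$ and the computation of $\prod_iG_i(\xi)$ into single additions and multiplications. Use every monomial up to the degree bound, and treat its coefficient as a constant. Compute a bound $R\ge1$ on all values that occur in case (a), valid for all coefficients in $[-1,1]$. Put $\epsilon=1/(100R)$.

Represent each value $v$ by the deviation $\epsilon v$. Constants and additions translate directly. A multiplication $vv'=v''$ becomes $(\epsilon v)(\epsilon v')=\epsilon\cdot(\epsilon v'')$. Each input $\xi_j$ is linked to its representative by multiplication with the constant deviation $\epsilon$. This gives (a).

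In case (b), the same identities hold up to $O(\delta)$. Dividing by $\epsilon$ or $\epsilon^2$ recovers the original additions and multiplications up to $O(\delta)$, among values bounded by $5/\epsilon$. This gives (b). □

## 4. CONSTRUCTING THE ALIGNMENT

We now prove Theorem 1, treating the real and discrete versions together.

### 4.1 The Trees

Take indeterminates $x_j,y_j$ for $0\le j\le m+1$. In each $F_i$ substitute

$$t_j=\frac{x_j}{x_{j-1}},\qquad s_j=\frac{x_{j-1}y_j}{x_jy_{j-1}}\qquad(1\le j\le m).\tag{4}$$

If $y_j=\gamma x_j^\lambda$ for a common $\gamma>0$, then $s_j=t_j^{\lambda-1}$.

Multiply the result by $(\prod_{j=0}^{m+1}x_jy_j)^D$, where $D\ge1$ bounds the degrees. Then scale by a positive rational to put the coefficients in $[-1,1]$. This gives polynomials $G_i$, all divisible by $x_{m+1}$. Append the coordinates $x_j,y_j$ themselves to the list of the $G_i$, and take the circuit of Claim 5. For each input $X$, add a *reciprocal* variable $X^*$ and the equation $XX^*=1$.

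A *gate* is a six leaf tree $((A,B),C)$, where $A=\{a,a'\}$, $B=\{b,b'\}$ and $C=\{c,c'\}$ are cherries. Put $X_A=12\,d(a,a')$, and define $X_B,X_C$ likewise. Each cherry *carries* a circuit variable. Unless stated otherwise, it carries the constant 1. We use:

- a *product gate* for each equation $XY=Z$, with $A,C,B$ carrying $X,Y,Z$;
- a *linear gate* for each equation $2X+Y=3$, with $A,C$ carrying $X,Y$;
- a *reading gate* for each input, with $A$ carrying its reciprocal;
- two *output gates*, with $A$ carrying $1+\eta$;
- one further gate for each variable, with $A$ carrying that variable.

Join the gates and a three leaf *guard* $((g_1,g_2),g_3)$ into any rooted binary tree. We call this the *inner clade*. Above it attach, one after another as in a comb, leaves $o,\ell_0,\ell_1,\dots,\ell_{m+1}$.

In Section 4.2 we attach some *slack cherries* to pendant edges of the gates. Finally we add a leaf $w$ to the first output gate. In $T$ it joins the path from $a$ to the ancestor of $\{a,a'\}$, above all slack cherries. In $T'$ it joins the edge just above that ancestor. The two trees differ by one interchange. All these added leaves belong to the inner clade.

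A point is *standard* if $Q$ is normalized and cyclic and the inner clade obeys MC. At a standard point, $x_j$ will denote $E[\sigma_c\sigma_{\ell_j}]$, which is the same for every inner leaf $c$. We also put

$$\gamma=3^{-1/2}\cos(\omega\log3)\in(0,1).$$

### 4.2 The Chains

We want to prescribe a conditional probability $\Pr(\,\cdot\mid W)$ while leaving $\Pr(W)$ free. Suppose $W$ assigns signs $\sigma_{i_j}=\nu_j$ to gate leaves $i_1,\dots,i_k$. Attach a new slack cherry $\{f_j,f'_j\}$ to the pendant edge of each $i_j$. The *slack chain* of $W$ first makes the steps

$$\sigma_{i_j}=\nu_j:\tfrac12;\qquad \sigma_{f_j}=-\nu_j:\tfrac1{20}$$

for $j=1,\dots,k$. It then makes the steps $\sigma_{f'_j}=\nu_j:\frac1{50}$ for $j=1,\dots,k$.

Its last event is $W$ together with a specified disagreement in each new cherry. At a standard point, Claim 1 shows that conditioning on this event has the same effect on states outside those cherries as conditioning on $W$. To *impose* $\Pr(\sigma_i=\nu\mid W)=p$ means to use this chain followed by the step $\sigma_i=\nu:p$.

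We use seven groups of chains. All the formulas in this list refer to standard points.

**1. Guard.** For all nucleotides $z$, signs $\nu$ and $i\in\{1,2\}$:

$$
\begin{aligned}
&\text{(G1)}&&[g_i=z:\tfrac14;\ \ g_3=z:\tfrac{99}{100}],\\
&\text{(G2)}&&[g_1=z:\tfrac14;\ \ \sigma_{g_2}=-\sigma(z):\tfrac1{400};\ \ g_2=z+1:\tfrac12],\\
&\text{(G3)}&&[\tau_{g_1}=+:\tfrac12;\ \ \tau'_{g_2}=+:\tfrac12],\\
&\text{(G4)}&&[\sigma_{g_1}=\nu:\tfrac12;\ \ \sigma_{g_2}=-\nu:\tfrac1{400};\ \ g_3=z:\tfrac14].
\end{aligned}
$$

**2. Distances.** Prescribe $d(i,o)=2/5$ for every inner leaf $i$. Prescribe $d(a,w)=1/12$ in the first output gate. For each constant of the circuit, prescribe its value on a cherry that carries it.

**3. Gates.** Impose the following conditions. The values in the third column follow from Claim 1.

| Gate | Condition | Value of the left side | Resulting equation |
|---|---|---|---|
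| all | $\Pr(\sigma_{b'}=-\mid\sigma_b=+,\sigma_a=-)=\frac14$ | $\frac{d(b,b')}{2d(a,b)}$ | $d(a,b)=X_B/6$ |
| all | $\Pr(\sigma_{c'}=-\mid\sigma_c=+,\sigma_a=-)=\frac18$ | $\frac{d(c,c')}{2d(a,c)}$ | $d(a,c)=X_C/3$ |
| product | $\Pr(\sigma_{a'}=-\mid\sigma_a=\sigma_c=+,\sigma_b=-)=\frac16$ | $\frac{d(a,a')d(a,c)}{d(a,b)}$ | $X_AX_C=X_B$ |
| linear | $\Pr(\sigma_{a'}=-\mid\sigma_a=\sigma_c=+)=\frac1{16}$ | $\frac{d(a,a')}{2(1-d(a,c))}$ | $2X_A+X_C=3$ |

**4. Wires.** For any two cherries that carry the same variable, impose $\Pr(\sigma_o=+\mid W)=1/2$, with $W$ as in Claim 2. Given group 2, that claim shows that $E[\sigma_o\mathbf 1_W]$ is a fixed nonzero multiple of the difference between the two values. So the condition says that the values are equal.

**5. Readings.** In the gate for the input $1+x_j$ use

$$[\sigma_a=+:\tfrac12;\ \ \sigma_b=-:\tfrac16;\ \ \sigma_{\ell_j}=-:\tfrac12;\ \ \sigma_{a'}=-:\tfrac14].$$

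By Claim 1, the last step has probability $d(a,a')(1+x_j)/(2d(a,b))$. So it says that $X_A(1+x_j)=1$.

In the gate for the input $1+y_j$ use

$$[\sigma_a=+:\tfrac12;\ \ \sigma_b=-:\tfrac16;\ \ \tau_c=+:\tfrac12;\ \ \tau'_{\ell_j}=-:\tfrac12;\ \ \sigma_{a'}=-:\tfrac14].$$

By Claims 1 and 3, its last two steps say that

$$E[\tau_c\tau'_{\ell_j}]=0,\qquad X_A\big(1+E[\sigma_b\tau_c\tau'_{\ell_j}]\big)=1.\tag{5}$$

Here $X_C=1$, so $2h=\log3$ in (2). If the whole tree obeys MC, the first expectation vanishes and the second equals $\gamma x_j^\lambda$.

**6. Phases (discrete version only).** Fix a gate leaf $c$. Prescribe $d(c,\ell_0)=99/200$, that is, $x_0=1/100$. For $0\le j\le m$ use

$$[\tau_c=+:\tfrac12;\ \ \tau'_{\ell_j}=+:\tfrac12;\ \ \sigma_{\ell_{m+1}}=+:\tfrac12].$$

This says that (1) and (3) vanish for $\ell=\ell_j$ and $b=\ell_{m+1}$.

**7. Outputs.** In each output gate, use the slack chain of the event $W$ of Claim 2. Call the last events of these two chains $E$ and $E'$.

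Let $\mathcal A_0$ and $\Lambda_0$ be given by Claim 4. Take $K$ copies of $\mathcal A_0$, where $K$ will be chosen in Section 4.4. In one copy, replace one column $E$ and one column $E'$ by the single column $E\cap E'$. This is our alignment, and we put $\Lambda=\Lambda_0^K$. When $\delta$ is finite, its likelihood is

$$L=\Lambda e^{-K\delta^2}\frac{\Pr(E\cap E')}{\Pr(E)\Pr(E')}=\Lambda e^{-K\delta^2}\Big(1+\sum_z\mathbf p(z)\varphi(z)\varphi'(z)\Big).\tag{6}$$

Here $\mathbf p$ is the stationary distribution, and $z$ is the state at the last common ancestor of the output gates. We have written $\varphi(z)=\Pr(E\mid z)/\Pr(E)-1$, and $\varphi'$ is defined in the same way from $E'$.

Formula (6) holds for every rate matrix, by the Markov property. At a standard point, Claim 2 gives

$$\varphi(z)=\frac{\sigma(z)e^{-h}(X_A-X_B)}{48\Pr(W)},\tag{7}$$

and likewise for $\varphi'$. The merged column thus rewards a nonzero output, and the reward is of second order.

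### 4.3 Lower Bounds

Suppose $(\mu,t)$ is a solution of the relevant kind. Take $\lambda=1+\mu$. In the real version take $\omega=0$. In the discrete version take

$$\omega=\omega_0:=\frac{\pi}{2\log100}<\frac12.$$

This gives a matrix in K80 or CYC respectively. Put $x_0=1/100$, $x_j=t_jx_{j-1}$ for $1\le j\le m$, $x_{m+1}=x_m$, and $y_j=\gamma x_j^\lambda$. Every $G_i$ is positive at these inputs. Claim 5(a) gives a solution of the circuit with $\eta>0$, and the reciprocals also lie in $[0.9,1.1]$.

We specify an MC tree by giving, for each internal vertex, the value of $d$ between leaves that meet there. These values must not decrease toward the root.

- In a gate, use $X_A/12$, $X_B/12$ and $X_C/12$ at the cherries, and $X_B/6$ and $X_C/3$ above them.
- Attach $w$ at $1/12$. This is possible in $T$ because $\eta\ge0$.
- Use $2/5$ at the vertices that join the gates, the guard and $o$. Attach $\ell_j$ at $(1-x_j)/2$.
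- In the guard, use $1/400$ at the cherry. At its parent use $(1-x)/2$, where $(1+x+2x^\lambda)/4=99/100$. For $1\le\lambda\le2$, this value lies in $[1/250,1/150]$.
- Attach every slack cherry at $1/20$.

It remains to choose the values at the slack cherries themselves. Let $p$ be the probability of the $j$th sign of $W$ given the earlier signs. By Claim 1, the step at $f'_j$ has probability $20\,d(f_j,f'_j)\,p$. We therefore set $d(f_j,f'_j)=1/(1000p)$. Now $p$ is at least the probability of a sign change between $i_j$ and the top of its gate cherry. That probability is at least $0.9/24>1/50$. Hence $d(f_j,f'_j)<1/20$, as required.

All the chains are now satisfied. For (G1), the probability of equal states is $(1+x+2x^\lambda)/4$. For (G2), the law of a cherry is invariant under shifts and under exchanging its leaves. Chains (G3) and (G4) follow from (1) and Claim 1. In group 6, each $x_j$ is an odd power of $1/100$, so $\cos(\omega_0\log x_j)=0$. The other groups hold by construction.

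Thus $\delta=0$. Both output gates have $X_A-X_B=\eta>0$, so (6) and (7) give $L>\Lambda$.

Whether or not $\Phi$ is solvable, we can also run this construction under JC, with $x_0=1/100$ and $x_j=0$ for $j\ge1$. This is a limit of MC points in which the upper vertices recede to infinity. All $G_i$ are nonnegative and $\eta=0$. Group 6 holds because $\ell_{m+1}$ is independent of the other leaves. The edge that distinguishes $T$ from $T'$ has length zero, and $L=\Lambda$ in the limit. Therefore

$$\mathrm{ML}(T,\mathrm{JC})\ge\Lambda,\qquad \mathrm{ML}(T',\mathrm{JC})\ge\Lambda.$$

### 4.4 Upper Bounds

Take any point, with any irreducible $Q$ and no clock assumption. We must show that $L\le\Lambda$ in each of three cases:

1. The tree is $T'$.
2. The tree is $T$ and $Q\in\mathrm{JC}$.
3. The tree is $T$ and $\Phi$ has no solution of the relevant kind.

First suppose that $\delta\le\delta_0$. The guard lets us pass to a standard point, by the following claim, which is proved in the appendix.

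CLAIM 6. *There is a standard point on the same tree, with $\lambda=O(1)$, whose root distribution and edge transition matrices differ from the given ones by $O(\delta)$. If $Q\in\mathrm{JC}$, it has $\lambda=1$.*

We work at this standard point. Every chain step has its target probability up to $O(\delta)$, so the equations of Section 4.2 hold up to $O(\delta)$. All cherry values lie in $[0,6]$. Choose one cherry for each variable. Claim 5(b) then gives

$$G_i(\xi)\ge-O(\delta),\qquad \eta=\epsilon\prod_iG_i(\xi)+O(\delta).\tag{8}$$

By the readings, the input deviation for $x_j$ is $x_j+O(\delta)$. The input deviation for $y_j$ is $E[\sigma_b\tau_c\tau'_{\ell_j}]+O(\delta)$.

To evaluate the latter, write $\psi=\omega(r'-r)$. From (1) and (5) we have $x_j^\lambda\sin\psi=O(\delta)$, and hence $x_j^\lambda|\cos\psi|=x_j^\lambda+O(\delta)$. Expanding the cosine in (2) shows that this input is $\pm\gamma x_j^\lambda+O(\delta)$. The coordinate $y_j$ is among the $G_i$, so the input is at least $-O(\delta)$. Therefore

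$$\xi=(x_j,\gamma x_j^\lambda)_{0\le j\le m+1}+O(\delta).\tag{9}$$

CLAIM 7. *In each of the three cases, $\eta=O(\delta)$.*

PROOF. The $G_i(\xi)$ are bounded, so (8) gives $\eta\ge-O(\delta)$. In case 1, the first output gate has $d(a,a')\le d(a,w)=1/12+O(\delta)$. Hence also $\eta\le O(\delta)$.

Consider cases 2 and 3 in the real version. All $x_j$ are positive. The numbers given by (4) with $y_j=\gamma x_j^\lambda$ do not solve $\Phi$. In case 2 this is because $s_j=1$. So some $G_i$ coming from $\Phi$ is nonpositive at $(x_j,\gamma x_j^\lambda)_j$. By (8) and (9), $G_i(\xi)=O(\delta)$, and so $\eta=O(\delta)$.

In the discrete version we first round the $x_j$. Put $M=\prod_{j=0}^{m+1}x_j^{1+\lambda}$. In group 6, the factor $e^{-h}$ of (3) is at least $x_{m+1}$. Thus

$$x_{m+1}\,x_j^\lambda\cos(\omega\log x_j)=O(\delta)\qquad(0\le j\le m).$$

The distance from a real number $u$ to the nearest zero of the cosine is at most $\frac\pi2|\cos u|$. We have $x_0=1/100+O(\delta)$ and $|\omega\log x_0|<\pi$. The case $j=0$ therefore gives $|\omega|=\omega_0+O(\delta/x_{m+1})$. Since $|\log x_j|\le2x_j^{-\lambda}$, it follows that $\cos(\omega_0\log x_j)=O(\delta/M)$ for $j\le m$.

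So there are positive odd powers $\hat x_j$ of $1/100$ with $\log\hat x_j-\log x_j=O(\delta/M)$. Put $\hat x_{m+1}=x_{m+1}$. The functions $e^{-u}$ and $e^{-\lambda u}$ have bounded slope on $u\ge0$, so

$$\xi=(\hat x_j,\gamma\hat x_j^\lambda)_j+O(\delta/M).$$

The ratios $\hat x_j/\hat x_{j-1}$ for $1\le j\le m$ are integer powers of $10^4$. As before, some $G_i$ coming from $\Phi$ must be nonpositive at the rounded point. Hence $G_i(\xi)=O(\delta/M)$, and also $G_i(\xi)=O(1)$. By (9), the coordinate factors in (8) have product $O(M)+O(\delta)$. The remaining factors are bounded, so $\eta=O(\delta)$. □

We have $\Pr(W)\ge\Pr(E)$, and $\Pr(E)$ is close to its positive target. So Claim 7 and (7) give $\varphi=O(\delta)$ at the standard point, and likewise $\varphi'=O(\delta)$. By Claim 6 the same holds at the original point. Now (6) gives

$$L\le\Lambda e^{-K\delta^2}(1+C\delta^2)$$

for a computable $C$ that does not depend on $K$. This is at most $\Lambda$ when $K\ge C$.

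Finally suppose that $\delta>\delta_0$. The modified copy of $\mathcal A_0$ has likelihood at most 1, so

$$L\le\Lambda_0^{K-1}e^{-(K-1)\delta_0^2}.$$

This is at most $\Lambda$ when $(K-1)\delta_0^2\ge\log(1/\Lambda_0)$. Choose $K$ to meet both requirements. Together with Section 4.3, this proves Theorem 1. □

## 5. NON-REVERSIBLE MODELS

Both applications use the following device. Write a polynomial as $H=H_+-H_-$, where $H_\pm$ have nonnegative coefficients. If $0\le v^-\le v\le v^+$ coordinatewise, then

$$H_+(v^-)>H_-(v^+)\tag{10}$$

implies $H(v)>0$. Conversely, if $H(v)>0$, then (10) holds once $v^\pm$ are close enough to $v$.

THEOREM 2. *There are fixed trees $T,T'$, one nearest neighbor interchange apart, with the following property. For every model containing CYC, with or without MC, each of the three exact questions is undecidable for alignments with ambiguity codes. In particular, this holds for the unrestricted model.*

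PROOF. By the Davis–Putnam–Robinson–Matiyasevich theorem [18], there are $k$ and $D$ such that no algorithm decides whether an integer polynomial $H$, in $k$ variables and of degree at most $D$, has a zero in positive integers.

Given $H$, take $m=k+1$. Begin with the inequalities $t_j<s_j<1$ and $t_m>10^{-8}$. In a discrete solution we then have $t_m=10^{-4}$ and $t_j=10^{-4n_j}$ for positive integers $n_j$. Put

$$u_j=\frac{1-s_j}{1-s_m}=1+s_m+\dots+s_m^{n_j-1}.$$

Then $u_j\le n_j\le u_j/s_j$, and both bounds tend to $n_j$ as $\mu\to0^+$.

Add the inequalities (10) for $1+H$ and for $1-H$, using these bounds, and clear the positive denominators. A discrete solution gives $|H(n)|<1$, so $H(n)=0$. Conversely, a zero of $H$ gives a discrete solution for all small $\mu>0$.

The number of inequalities and a bound on their degrees depend only on $k$ and $D$. The discrete version of Theorem 1 therefore uses the same two trees for every $H$. Each of the three questions has a positive answer exactly when $H$ has a zero in positive integers. □

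## 6. REVERSIBLE MODELS

An *exponential polynomial* is an element of $\mathbb Z[v_1,\dots,v_n,e^{v_1},\dots,e^{v_n}]$. We use two published results.

PROPOSITION 1 (Macintyre and Wilkie [17]). *If the set of exponential polynomials that have a real zero is recursively enumerable, then the theory of $\mathbb R_{\exp}$ is decidable.*

PROPOSITION 2 (Wilkie [22]; see also [17]). *If an exponential polynomial $g$ in $n$ variables has a real zero, then it has a zero $v^*$ at which some exponential polynomials $f_1,\dots,f_n$, in the same variables, vanish and have an invertible Jacobian matrix.*

THEOREM 3. *Let $\mathcal M$ be a model that contains K80, consists of reversible matrices, and is semialgebraic over $\mathbb Q$. Take the trees and an alignment with ambiguity codes as input. With or without MC, each of the three exact questions is decidable if and only if the theory of $\mathbb R_{\exp}$ is decidable.*

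The hypotheses cover K80, Kimura's three-parameter model, and HKY, TN93 and GTR with base frequencies estimated by ML.

PROOF. A reversible matrix can be diagonalized over the reals. By quantifying over a diagonalization, each question becomes a first order sentence about $\mathbb R_{\exp}$. This proves one direction.

Now suppose that one of the questions is decidable. By Theorem 1, we can decide whether a power system has a real solution.

*Step 1. Finite systems of strict exponential polynomial inequalities are decidable.* Write each variable as a difference of two positive variables, and clear positive denominators. The system becomes a list $H_i(v,t)>0$ of polynomial inequalities, where $0<t_j<1$ and $v_j=-\log t_j$ for $j<m$.

Introduce one more variable $t_m$, put $s_j=t_j^\mu$, and require $t_j<s_j<1$ for all $j\le m$. Then

$$v_j=\frac{(-\log s_j)(-\log t_m)}{-\log s_m}.$$

For $0<p<1$ we have $1-p\le-\log p\le(1-p)/p$. Therefore

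$$s_mu_j\le v_j\le\frac{u_j}{s_jt_m},\qquad\text{where }u_j=\frac{(1-s_j)(1-t_m)}{1-s_m}.$$

With $t_j$ fixed, the ratio of the two bounds tends to 1 as $\mu\to0^+$ and $t_m\to1^-$. Replace each $H_i>0$ by (10), using these bounds for $v$ and the exact values of $t$. After clearing denominators, we obtain a power system that has a real solution exactly when the original system is solvable.

*Step 2. The exponential polynomials $g$ with a real zero can be enumerated.* Search through all tuples $f=(f_1,\dots,f_n)$ of exponential polynomials, closed rational boxes $B$, invertible rational matrices $J$, and positive integers $N$. Accept $g$ if both of the following hold:

(i) The map $v\mapsto v-Jf(v)$ sends $B$ into its interior.

(ii) No $v$ in the interior of $B$ satisfies $g(v)^2>N\sum_if_i(v)^2$.

When (i) is true, a finite interval computation verifies it. Condition (ii) is decidable by Step 1. If both hold, Brouwer's theorem gives a zero of $f$ in the interior of $B$, and by (ii) it is a zero of $g$.

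Conversely, suppose $g$ has a zero, and take $f$ and $v^*$ from Proposition 2. Choose $J$ close to the inverse Jacobian, and let $B$ be a small cube nearly centered at $v^*$. Then (i) holds. On $B$, the ratio $|g(v)|/\|v-v^*\|$ is bounded above, and $\|f(v)\|/\|v-v^*\|$ is bounded away from zero. So (ii) holds for large $N$.

Proposition 1 completes the proof. □

## 7. CONCLUDING REMARKS

For alignments with ambiguity codes, the models $\mathrm{JC}\subset\mathrm{K80}\subset\mathrm{CYC}$, with one, two and three rates, mark out the reach of exact likelihood methods. The first is decidable by real algebra, the second is decidable exactly when Tarski's problem has a positive answer, and the third is undecidable. A molecular clock changes none of this.

The results concern exact comparisons. The alignments are artificial, and the likelihood differences involved can be extremely small, so the theorems do not rule out good numerical approximation. They do show that, under the unrestricted model, no program can always determine whether one of two neighboring trees is strictly better.

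Three questions remain open. The first is whether the theorems hold for alignments without gaps or ambiguity codes, which our construction needs in order to leave $\lambda$ free. The second is whether they hold when the likelihood is also maximized over all topologies. The third is how few taxa suffice in Theorem 2. Our fixed trees are very large, and we do not know whether the questions are decidable under CYC on the four taxa fork and comb.

## APPENDIX

## A. GUARD DETAILS

We prove Claim 6. By (G1), the stationary distribution $\mathbf p$ is uniform up to $O(\delta)$. Inner products and adjoints are taken in $L^2(\mathbf p)$, where each $P_q=e^{qQ}$ is a contraction. If two leaves are at distances $r,r'$ from their last common ancestor, the conditional law of the second given the first has matrix $P_r^*P_{r'}$.

*The guard edges are short.* By (G1), this matrix has trace at least $3.95$ for the pairs $(g_1,g_3)$ and $(g_2,g_3)$. Its singular values are at most 1, and their sum is at least the trace. So their product, which is $e^{(r+r')\operatorname{tr}Q}$, is at least $0.95$. Each guard edge $q$ therefore has $q|\operatorname{tr}Q|\le0.052$. In the maximum row sum norm this gives

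$$\|qQ\|\le0.104,\qquad \|P_q-I\|<1/8.$$

Hence $P_q$ and $P_q^*$ have bounded inverses, and $qQ=\log P_q$ is given by the usual power series.

*The function $\sigma$ is almost an eigenvector.* Let $q_i$ be the pendant length of $g_i$, and let $q_0$ be the length of the edge above the cherry. Put $u_i=P_{q_i}\sigma$ and $F_\nu=(1+\nu u_1)(1-\nu u_2)/4$. Chain (G4) says that

$$P_{q_3}^*P_{q_0}F_\nu=\tfrac1{800}+O(\delta).$$

Both operators fix constants, so $F_\nu=1/800+O(\delta)$ for both signs $\nu$. With $\theta=\sqrt{199/200}$, this gives $u_1=u_2+O(\delta)$ and $u_1u_2=\theta^2+O(\delta)$. Since $|u_i-\sigma|<1/8$, we get

$$P_{q_i}\sigma=\theta\sigma+O(\delta)\qquad(i=1,2).$$

Applying the logarithm series yields $q_iQ\sigma=(\log\theta)\sigma+O(\delta)$. In particular $q_1>0$. Rescale $Q$ and all lengths, leaving the transition matrices unchanged, so that $q_1=-\log\theta$. Then

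$$Q=O(1),\qquad Q\sigma=-\sigma+O(\delta),\qquad q_2=q_1+O(\delta).$$

*The matrix $Q$ is almost cyclic.* Put $P=P_{q_1}$. The second step of (G2) gives $P^*P\sigma=\theta^2\sigma+O(\delta)$, and so $P^*\sigma=\theta\sigma+O(\delta)$. Thus, up to $O(\delta)$, the matrix $P$ preserves the constants, the line of $\sigma$, and the plane $V$ spanned by $\tau,\tau'$.

Chain (G3) gives $\langle P\tau,P\tau'\rangle=O(\delta)$. By (G2), the four pairs with a purine at $g_1$ and a pyrimidine at $g_2$ are equally likely up to $O(\delta)$. The function $\tau+\tau'$ takes opposite values on the two purines and vanishes elsewhere. The function $\tau-\tau'$ does the same on the pyrimidines. Therefore

$$\langle P\tau,P\tau\rangle-\langle P\tau',P\tau'\rangle=\langle P(\tau+\tau'),P(\tau-\tau')\rangle=O(\delta).$$

So on $V$ the matrix $P$ is within $O(\delta)$ of a multiple of an orthogonal map. That map is a rotation, because $P$ is close to $I$.

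Let $U$ be the shift of the four states. It fixes the constants, negates $\sigma$, and rotates $V$ by a right angle. Hence $UPU^{-1}=P+O(\delta)$. Taking logarithms gives $UQU^{-1}=Q+O(\delta)$.

The average of the four conjugates $U^kQU^{-k}$ is a cyclic rate matrix. Normalizing it changes it by a factor $1+O(\delta)$. We obtain a normalized cyclic matrix $\bar Q=Q+O(\delta)$, with $\lambda=O(1)$. If $Q\in\mathrm{JC}$, then $\bar Q\in\mathrm{JC}$.

*Long edges cause no loss.* We have

$$e^{qQ}-e^{q\bar Q}=\int_0^qe^{(q-r)Q}(Q-\bar Q)e^{r\bar Q}\,dr.$$

The first factor in the integrand is a stochastic matrix, and the second annihilates constants. The third differs from the projection on constants by $O(e^{-r/2})$, since $\lambda\ge1/2$. So the integral is $O(\delta)$, uniformly in $q$.

*The inner clade almost obeys MC.* Replace $Q$ by $\bar Q$ and $\mathbf p$ by the uniform distribution. By the distance chains, every inner leaf is now at distance $\log5+O(\delta)$ from $o$. Lengthen the inner pendant edges by $O(\delta)$ to make these distances equal. Since $\bar Q=O(1)$, the transition matrices change by $O(\delta)$. The leaf $o$ lies outside the inner clade, so that clade now obeys MC, and the point is standard. □
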